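# Out-of-Distribution Learnability of ReLU Features from Polylogarithmically Many Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard route to out-of-distribution (OOD) generalization is to learn features whose distributions agree across the training domains. Ye et al. (2021) bound the error of this approach through an *expansion function*, which converts variation on the training domains into variation on all domains. Their bounds assume that such a function exists. We prove that it exists for ReLU networks, with far fewer domains than parameter counting suggests.

Let the data be generated from a $k$-dimensional mixture of $J$ Gaussians whose means and covariances are arbitrary rational functions of a domain parameter. Then $\mathrm{poly}(k,\log JN)$ random training domains almost surely give a power-law expansion function for all Lipschitz features with $N$ affine pieces. The training domains may come from an arbitrarily small part of the parameter set, and no map has to be injective. In contrast, a linear expansion function, or any expansion function in total variation, can require $\Omega(N)$ domains. As an application, model selection by loss and variation generalizes to the worst domain at a polynomial rate, without knowledge of the expansion function.

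## 1 Introduction

Classical learning theory concerns test data drawn from the training distribution. In OOD generalization the learner sees a finite set $\mathcal E_{avail}$ of domains and is judged on the worst member of a larger set $\mathcal E_{all}$. Many algorithms look for features whose class-conditional distributions are the same in every available domain.

Ye et al. [22] isolated the property that these algorithms need. They call a problem *learnable* if an expansion function bounds the variation of a feature on $\mathcal E_{all}$ by its variation on $\mathcal E_{avail}$. They compute this function for Colored MNIST and for a linear Gaussian example. For deep networks their evidence is empirical: a plot of about two million features trained on a dataset with four domains. This leaves the main question behind the framework open. Why should a few domains constrain a very large class of nonlinear features?

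Existing theory gives reasons for doubt. The positive results in the standard Gaussian models concern linear features [5, 18, 20], and nearly invariant nonlinear predictors can fail badly in the same models [18]. Parameter counting asks for a number of domains proportional to the size of the network [3].

We show that, for continuous piecewise affine features, polylogarithmically many domains in the number of pieces suffice. This holds even when the domains vary along a single real parameter. The reason is that the distribution of such a feature records its polyhedral structure. Accidental invariance forces many exact coincidences among the faces in every training domain, and these coincidences require a very large number of faces.

**Contributions.**

- We prove learnability of ReLU features from polylogarithmically many domains, under general shifts of the latent means and covariances. The expansion function is a power law (Theorem 4.1).
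- We show that the exponent must deteriorate as the number of pieces grows, and that total variation cannot replace the Wasserstein distance (Theorem 4.3).
- We give a finite-sample guarantee for model selection by loss and variation (Theorem 5.1).

Sections 2 and 3 set up the problem. Section 4 states the bounds, and Section 5 treats model selection. Section 6 discusses related work and Section 7 concludes. Complete proofs are in the appendices.

## 2 Preliminary

We consider classification with $K$ equally likely labels. Domain $e$ produces the pair $(X^e,Y^e)$. For a classifier $f$, put
$$\mathcal L(\mathcal E,f)=\sup_{e\in\mathcal E}\mathbb E\,\ell(f(X^e),Y^e),\qquad \mathrm{err}(f)=\mathcal L(\mathcal E_{all},f)-\mathcal L(\mathcal E_{avail},f).$$

The following notions are from [22]. A feature is a real function $\phi$ of the input, and $\mathbb P(\phi^e|y)$ is the law of $\phi(X^e)$ given $Y^e=y$. For a distance $\rho$ between distributions, the *variation* of $\phi$ is
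$$\mathcal V(\phi,\mathcal E)=\max_y\sup_{e,e'\in\mathcal E}\rho\big(\mathbb P(\phi^e|y),\mathbb P(\phi^{e'}|y)\big).$$
Its *informativeness* is the average over $y\ne y'$ of $\min_{e\in\mathcal E_{avail}}\rho(\mathbb P(\phi^e|y),\mathbb P(\phi^e|y'))$.

An *expansion function* is an increasing function $s$ with $s(x)\ge x$ and $s(0+)=s(0)=0$. A problem is *$(s,\delta)$-learnable* under a feature space $\Phi$ if
$$\mathcal V(\phi,\mathcal E_{all})\le s\big(\mathcal V(\phi,\mathcal E_{avail})\big)$$
for every $\phi\in\Phi$ with informativeness at least $\delta$.

Unless stated otherwise, $\rho$ is the Wasserstein distance $W_1$. On the line this is the $L^1$ distance between distribution functions.

## 3 Framework of Latent Gaussian OOD Problems

**Definition 3.1 (Rational Gaussian Problem).** The domains $\mathcal E_{all}$ are indexed by a compact convex set $E\subset\mathbb R^q$ with nonempty interior. Given the label $y$, the input in domain $e$ is $\Psi_y(Z)$, where $Z\in\mathbb R^k$ and
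$$Z\sim\sum_{j=1}^J\pi_{yj}\,\mathcal N\big(\mu_{yj}(e),\Sigma_{yj}(e)\big).$$
The entries of $\mu_{yj}$ and $\Sigma_{yj}$ are rational functions whose denominators do not vanish on $E$, and $\Sigma_{yj}$ is positive definite on $E$. The weights $\pi_{yj}$ and the maps $\Psi_y$ do not depend on $e$. The available domains are $\mathcal E_{avail}=\{e_0,\dots,e_m\}\subset E$.

**Definition 3.2 (Feature Space).** A continuous function on $\mathbb R^k$ *has $N$ pieces* if there are $N$ affine functions such that it agrees with one of them at every point. Let $\Phi_{N,\Lambda}$ be the set of features $\phi$ for which every $\phi\circ\Psi_y$ is $\Lambda$-Lipschitz and has $N$ pieces.

**Which shifts are covered.** Definition 3.1 includes the mean and variance shifts of [18] and the full covariance shifts of [5]. It also includes latent rotations, in the Cayley parametrization, and acyclic linear Gaussian causal models whose coefficients and noise levels change. The learner need not know the family, the maps $\Psi_y$, or the values $e_i$.

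**Which networks are covered.** Suppose that $\Psi_y$ and $\phi$ are ReLU networks of width at most $W$, with $D$ hidden layers in total. Each layer cuts a linear region of $\mathbb R^k$ into at most $(W+1)^k$ parts. Hence we may take $\log N\le kD\log(W+1)$, and a bound on the weights gives $\Lambda$. Neither network has to be injective.

## 4 Generalization Bound

**Theorem 4.1 (Main Theorem).** *There is an absolute constant $C_0$ with the following property. Consider a rational Gaussian problem, let $N\ge2$, and let*
$$m\ge C_0\,k^7\log^5(2JN).$$
*For Lebesgue almost every $(e_0,\dots,e_m)\in E^{m+1}$ there are $C<\infty$ and $\kappa\in(0,1]$ such that, for all $\Lambda>0$ and all $\phi\in\Phi_{N,\Lambda}$,*
$$\mathcal V(\phi,\mathcal E_{all})\le C\Lambda^{1-\kappa}\,\mathcal V(\phi,\mathcal E_{avail})^{\kappa}.$$
*In particular, the problem is $(s,0)$-learnable under $\Phi_{N,\Lambda}$ with $s(x)=x+C\Lambda^{1-\kappa}x^\kappa$.*

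For a classifier $f$ with scores $f_1,\dots,f_K$, define its margins and its variation by
$$\phi_y=f_y-\max_{y'\neq y}f_{y'},\qquad \mathcal V_f=\max_y\mathcal V(\phi_y,\mathcal E_{avail}).$$
We use a loss $\ell(f(x),y)=\psi(\phi_y(x))$ with a 1-Lipschitz $\psi:\mathbb R\to[0,1]$. One example is the ramp loss, which dominates the 0–1 loss. The margins of a ReLU classifier are themselves ReLU features.

**Corollary 4.2 (OOD Error).** *In the setting of Theorem 4.1, every classifier with margins in $\Phi_{N,\Lambda}$ satisfies $\mathrm{err}(f)\le C\Lambda^{1-\kappa}\mathcal V_f^{\kappa}$.*

**Discussion.** For ReLU networks the number of domains is polynomial in the latent dimension, the depth and the *logarithm* of the width. It does not depend on the input dimension, the number of classes, $q$, or the degrees of the rational functions. Some dependence on $k$ is necessary, since linear features need $k+1$ domains under unrestricted mean shifts.

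The training domains can be drawn from any density on $E$, including one supported on a tiny ball. The conclusion still holds for the worst domain in $E$.

The proof does not give explicit values for $C$ and $\kappa$. They may depend on the problem, on $N$ and on the training domains. We have not optimized the powers of $k$ and of the logarithm.

**Proof Sketch of Theorem 4.1.**

**Step 1.** If no power law holds, there is a sequence of features whose training variation is smaller than every power of their total variation. We work modulo quantities that small, so that approximate invariance becomes exact.

**Step 2.** The distribution function of a feature is a linear combination of iterated Gaussian integrals, indexed by chains of faces. The coefficients are Gaussian measures of polyhedra and depend on $e$ in a complicated way. Using continuity of the feature, we show that the coefficients of the longest surviving integrals are constant in $e$.

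**Step 3.** Each of these integrals is described by a rational function of $e$ with $O(k^2)$ parameters. To cancel in a training domain, it must coincide there with another one. We prove that $n$ such functions can all take part in coincidences at only $O(k^2\log^5n)$ generic points (Lemma 8.3). Since $\log n=O(k\log(2JN))$, the theorem follows.

We next show that two natural strengthenings of the theorem need $\Omega(N)$ domains.

**Theorem 4.3 (Lower Bound).** *Let $K=2$, $E=[0,1]$ and $X^e|y\sim\mathcal N((y,e),I_2)$, with $\Psi_y$ the identity. Take any $m+1\ge2$ distinct training domains and any $N\ge4m+2$. Under $\Phi_{N,1}$:*

1. *If the problem is $(s,0)$-learnable, then $s(x)\ge c\,x^{4m/N}$ for some $c>0$ and all small $x$.*
2. *If $\rho$ is total variation, the problem is not $(s,\delta)$-learnable for any $s$ and any $\delta$ below the largest attainable informativeness.*

Thus a power law exists from polylogarithmically many domains, while an exponent independent of $N$ requires linearly many. The features in part 2 are rescaled approximations of discontinuous functions. Total variation ignores scale, so it gains nothing from the Lipschitz bound.

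## 5 Model Selection without Knowing the Expansion Function

Model selection is a main practical difficulty in OOD generalization [8]. Ye et al. [22] propose to combine accuracy and variation, with a weight $r_0$ that reflects the unknown expansion function. In our setting a fixed schedule for this weight suffices.

Let $\mathcal F$ be any set of classifiers with margins in $\Phi_{N,\Lambda}$. Draw $n$ independent samples from each class in each training domain, and let hats denote empirical quantities. Select $\hat f\in\mathcal F$ that minimizes, up to $1/n$,
$$\hat{\mathcal L}(\mathcal E_{avail},f)+n^{1/4}\,\hat{\mathcal V}_f .$$

**Theorem 5.1 (Model Selection).** *In the setting of Theorem 4.1, for every $f^*\in\mathcal F$ with $\mathcal V_{f^*}=0$,*
$$\mathbb E\,\mathcal L(\mathcal E_{all},\hat f)\le\mathcal L(\mathcal E_{all},f^*)+O\big(n^{-\kappa/4}\sqrt{\log n}\big).$$

The number of domains stays fixed as $n$ grows, and no test data are used. The guarantee is statistical. We do not claim that the minimization is efficient.

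## 6 More Related Works

For linear features, the number of domains needed for invariant learning is studied in [4, 5, 18, 20]. Arjovsky [3] treats nonlinear features by parameter counting, under a general position assumption whose genericity is left open. Kamath et al. [11] treat analytic families of domains on finite input spaces. Dwork et al. [7] characterize the number of domains needed to do well on most domains from the training meta-distribution. Theorem 4.1 instead concerns the worst domain, possibly far outside the support of that distribution.

Another line of work identifies latent variables. Ahuja et al. [1] use distributional invariance together with a reconstruction constraint. Their bound for general nonlinear mixing is exponential in the number of parameters. Kivva et al. [13] identify piecewise affine models with Gaussian mixture priors under injectivity conditions, which Wu [21] relaxes using symmetry-breaking assumptions. Montagna and Locatello [16] need only two auxiliary environments for invertible acyclic causal models. These results use a model of the whole input. We use only the one-dimensional distributions of a single feature, and we allow them to agree approximately.

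Our proof borrows several tools.

- Lemma 8.1 is a polyhedral form of Plackett's identity [17].
- The independence argument in Lemma 8.2 is that of Deneufchâtel et al. [6].
- The field in Section 9.1 is a complex version of Robinson's asymptotic field [14].
- The closest antecedent of Lemma 8.3 is due to Matoušek, Přívětivý and Škovroň [15]. They show that $m$ generic X-rays determine planar sets of up to $2^{cm/\log m}$ points, and the idea of collapsing generic directions into a few groups comes from their work. Lemma 8.3 handles arbitrary rational functions, with a weaker bound.
- The use of random sums of matching matrices follows lower bounds for locally decodable codes [2, 12].
- Part 2 of Theorem 4.3 is in the spirit of the Hobby–Rice theorem [9].

## 7 Conclusion

We proved that ReLU features have a power-law expansion function in a broad class of latent Gaussian problems, from a number of domains polylogarithmic in the number of pieces. It remains open to find an explicit exponent, and to decide whether the number of domains must grow with $N$ for some of these problems.

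## 8 Appendix: Three Lemmas

### 8.1 Derivatives of the distribution function

Let $u:\mathbb R^k\to\mathbb R$ be 1-Lipschitz with $N\geq 2$ pieces. The hyperplanes on which two distinct pieces agree cut $\mathbb R^k$ into a polyhedral complex with at most $N^{2k}$ full-dimensional cells. By continuity, $u$ is affine on each face.

For a face $Q$ on which $u$ is not constant, let $Q(t)=Q\cap\{u=t\}$. Let $\bar Q(t)$ be the corresponding level set of the affine extension of $u|_Q$ to the affine hull of $Q$. Call $t$ *exceptional* if it minimizes $\mathrm{dist}(0,\bar Q(t))$ for such a face, or if it is the value of $u$ on a face where $u$ is constant. The number of exceptional values is bounded in terms of $N$ and $k$.

Assume that $(-\zeta,\zeta)$ contains no exceptional value, and consider only faces that meet $\{u=0\}$. The finite endpoints of the interval $u(Q)$ are exceptional. So for $|t|<\zeta$ the polyhedron $Q(t)$ has dimension $\dim Q-1$, and its facets are the sets $Q'(t)$ for the facets $Q'$ of $Q$ under consideration.

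A *flag* of length $j\le k$ is a chain $\sigma=(Q_1\supset\dots\supset Q_j)$ in which $Q_1$ is a cell and each face is a facet of the previous one. There are at most $N^{4k}$ flags of each length.

Let $B$ be the $j\times k$ matrix whose first row is $\nabla u/|\nabla u|$ on $Q_1$, and whose $i$-th row, for $i\ge2$, is the outer unit normal of $Q_i(t)$ within $Q_{i-1}(t)$. Its rows are orthonormal, and
$$\bar Q_j(t)=\{z:Bz=c+tv\}$$
for some $c,v\in\mathbb R^j$ with $v_1=1/|\nabla u|\ge1$. The distance $\varrho_\sigma=|c+tv|$ is minimized outside $(-\zeta,\zeta)$. Hence $|v|\le2\varrho_\sigma/\zeta$ for $|t|\le\zeta/2$.

Let $Z\sim\mathcal N(\mu(e),\Sigma(e))$ be one of our Gaussian components, with density $p_e$. Let $g$ be the standard normal density on $\mathbb R$. Write $B\Sigma B^\top=LL^\top$, where $L$ is lower triangular with positive diagonal. Define
$$(\lambda_1,\dots,\lambda_j)^\top=L^{-1}(c+tv-B\mu),\qquad\lambda_i=\alpha_i(e)\,t+\beta_i(e),$$
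$$p_\sigma=\mathbb P(Z\in Q_j\mid BZ=c+tv),\qquad M_\sigma=p_\sigma\prod_{i\le j}g(\lambda_i)=\det L\int_{Q_j(t)}p_e .$$
Extending a flag does not change its earlier $\lambda_i$. For the empty flag put $p_\varnothing=\mathbb P(u(Z)\le t)$. The symbol $\partial$ denotes the derivative in any one coordinate of $e$.

**Lemma 8.1.** *With $\sigma'$ ranging over the extensions of $\sigma$ by one face,*
$$\partial_tp_\sigma=\sum_{\sigma'}\alpha_{j+1}\,g(\lambda_{j+1})\,p_{\sigma'},\tag{8.1}$$
$$\partial p_\varnothing=\sum_{|\sigma|=1}(\partial\lambda_1)M_\sigma-\sum_{|\sigma|=2}\frac{\alpha_1\partial\alpha_2-\alpha_2\partial\alpha_1}{\alpha_1^2+\alpha_2^2}\,M_\sigma.\tag{8.2}$$

*Proof.* Use the coordinates $x=\Sigma^{-1/2}(z-\mu)$. The rows $a_1,\dots,a_j$ of $L^{-1}B\Sigma^{1/2}$ are orthonormal. They are the successive outer normals of the flag in these coordinates, and $\bar Q_j(t)=\{x: a_i\cdot x=\lambda_i\text{ for }i\le j\}$.

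The projection of $Q_j(t)$ onto $\{a_1,\dots,a_j\}^\perp$ has standard Gaussian measure $p_\sigma$. It is cut out by the inequalities $a_{j+1}\cdot x\le\lambda_{j+1}$, one for each $\sigma'$. Only their right-hand sides depend on $t$, and differentiating them gives (8.1). For the empty flag, (8.1) is the coarea formula.

When $e$ changes, a boundary facet of $\{u\le t\}$ moves with normal velocity $\partial\lambda_1-\partial a_1\cdot x$. The vector $\partial a_1$ is tangent to the facet. Gaussian integration by parts within each facet therefore gives
$$\partial p_\varnothing=\sum_{|\sigma|=1}(\partial\lambda_1)M_\sigma+\sum_{|\sigma|=2}(\partial a_1\cdot a_2)M_\sigma .$$

A face $Q_2$ lies in exactly two cells, so it belongs to two flags of length two, with equal $M_\sigma$. Since $u$ is continuous, near a relative interior point of $Q_2(t)$ the set $\{u\le t\}$ is the product of $\bar Q_2(t)$ with a planar sector. Each of the two frames $(a_1,a_2)$ consists of the outer normal to one side of the sector and the direction along that side toward the apex. The two frames thus have opposite orientations in the same plane.

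The vector $\alpha_1a_1+\alpha_2a_2$ is the velocity of the point of $\bar Q_2(t)$ nearest the origin, so it is common to both flags. Put $\theta=\arctan(\alpha_2/\alpha_1)$ and
$$b=a_1\cos\theta+a_2\sin\theta,\qquad b^\perp=-a_1\sin\theta+a_2\cos\theta .$$
Then $\partial b\cdot b^\perp=\partial\theta+\partial a_1\cdot a_2$. The two flags have the same $b$ and opposite $b^\perp$. So the sum of $\partial a_1\cdot a_2$ over the two flags equals the sum of $-\partial\theta$, which proves (8.2). ∎

**Estimates.** By compactness, we can choose a convex open neighborhood $\Omega\subset\mathbb C^q$ of $E$ on which, uniformly in $B$:

- $\mu$, $L$ and $L^{-1}$ are bounded and holomorphic;
- $\mathrm{Re}\,(B\Sigma B^\top)^{-1}\succeq I/C$;
- $p_e(z)$ is holomorphic in $e$, and $|p_e(z)|\le C\exp(-|z|^2/C)$.

On compact subsets of $\Omega$, for $|t|\le\zeta/2$ and with constants independent of $u$, we get
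$$|\lambda_i|+|\partial\lambda_i|\le C(1+\varrho_\sigma),\qquad|\alpha_i|+|\partial\alpha_i|\le C\varrho_\sigma/\zeta,$$
$$|\partial_t^rM_\sigma|\le C_r\zeta^{-r}\exp(-\varrho_\sigma^2/C),\qquad|\partial_t^rp_\varnothing|\le C_r\zeta^{-r}.\tag{8.3}$$

For $r=0$, the bound on $M_\sigma$ follows from its integral formula. For $r>0$, iterate the identity
$$\partial_tM_\sigma=-\Big(\sum_{i\le j}\alpha_i\lambda_i\Big)M_\sigma+\sum_{\sigma'}\alpha_{j+1}M_{\sigma'}.$$
Every resulting term is some $M_\tau$, where $\tau$ begins with $\sigma$, times a polynomial in the $\lambda_i$ and $\alpha_i$ of $\tau$ that has degree $r$ in the $\alpha_i$. Since $\varrho_\tau\ge\varrho_\sigma$, the bound follows. The bound for $p_\varnothing$ is obtained in the same way.

The quotient in (8.2) is also bounded, because $\alpha_1^2+\alpha_2^2=v^\top(B\Sigma B^\top)^{-1}v$. All these identities extend from $E$ to $\Omega$ by analytic continuation.

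### 8.2 Independence of iterated integrals

Let $F$ be a field of characteristic zero. Take finitely many distinct quadratic polynomials $P_\lambda\in F[t]$ with $P_\lambda(0)=0$. Let $\omega_\lambda\in F[[t]]$ be a nonzero constant multiple of $\exp P_\lambda$. For words $w$ in the indices $\lambda$, define
$$I_\varnothing=1,\qquad I_{\lambda w}=\int_0^t\omega_\lambda I_w .$$
Let $\mathcal K\subset F((t))$ be the field generated by $F$, $t$ and the $\omega_\lambda$, and let $\mathcal O=\mathcal K\cap F[[t]]$. Primes on series denote derivatives in $t$.

**Lemma 8.2.** *There are $\mathcal O$-modules $0=\mathcal J_{-1}\subset\mathcal J_0\subset\dots\subset F[[t]]$ such that for every $j\geq0$:*

1. *if $x'\in\mathcal J_{j-1}$, then $x\in\mathcal J_j$;*
2. *no nontrivial $F$-linear combination of the $I_w$ with $|w|=j$ lies in $\mathcal J_{j-1}$.*

*In particular, the $I_w$ are linearly independent over $F$.*

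*Proof.* We first show that no nontrivial combination $\sum c_\lambda\exp P_\lambda$ is a derivative in $\mathcal K$. Let $\Gamma$ be the additive group generated by the $P_\lambda$, and give it a group order. The series $\exp P$ for $P\in\Gamma$ are linearly independent over $F(t)$. So $\mathcal K$ embeds in the field of Hahn series $\sum r_P\exp P$ with $r_P\in F(t)$, and differentiation acts termwise.

A primitive would therefore give rational solutions of $r'+P_\lambda'r=c_\lambda$. Such an $r$ has no pole, by comparing pole orders. It cannot be a nonzero polynomial, by comparing degrees. Hence $c_\lambda=0$.

We can now extend $\{\omega_\lambda\}$ to a set $\mathfrak B\subset\mathcal O$ that gives an $F$-basis of $\mathcal O/\mathcal O'$. Note that $\mathcal O'=\mathcal O\cap\mathcal K'$. Define $I_w$ in the same way for words in $\mathfrak B$, and let $\mathcal J_j$ be the $\mathcal O$-span of those with $|w|\le j$.

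Write any $x\in\mathcal O$ as $x=y'+\sum_bc_b\,b$. Then
$$\int xI_w=yI_w+\sum_bc_bI_{bw}-\int yI_w'+\text{const},$$
and property 1 follows by induction on $|w|$.

For property 2 it suffices to show that all the $I_w$ are independent over $\mathcal K$. Suppose that $\sum x_wI_w=0$ is a nontrivial relation. Choose it with the least maximal length $j$, and then with the fewest words of that length. We have $j\ge1$, and we may assume that $x_{b_0w_0}=1$ for a word $b_0w_0$ of length $j$.

Differentiation gives a smaller relation, with coefficients $x_w'+\sum_bx_{bw}\,b$. These must all vanish. So $x_w\in F$ for $|w|=j$, and $\sum_bx_{bw_0}\,b=-x_{w_0}'$. This contradicts the choice of $\mathfrak B$. ∎

### 8.3 Coincidences at generic points

Fix a base field $F_0$ of characteristic zero. Call points with coordinates in an extension field *generic* if all their coordinates together are algebraically independent over $F_0$. We use the following fact.

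> **(G)** A nonzero polynomial in $q$ variables, over a field of transcendence degree at most $d$ over $F_0$, vanishes at no more than $d$ members of a generic set of points.

Indeed, if it vanishes at $r$ of them, counting transcendence degrees gives $rq\le d+r(q-1)$.

**Lemma 8.3.** *Let $F\supset F_0$ be a field, and let $e_1,\dots,e_m\in F^q$ be generic. Let $S$ be a set of $n\ge2$ distinct rational functions $a=P_a/Q_a$ over $F$, with $Q_a(e_i)\ne0$ for all $i$. Assume that for every $a\in S$:*

- *the coefficients of $P_a$ and $Q_a$ lie in a field generated over $F_0$ by $d\geq1$ elements;*
- *for at least $m/2$ indices $i$, there is $b\in S\setminus\{a\}$ with $a(e_i)=b(e_i)$.*

*Then $m\le Cd\log^5n$ for an absolute constant $C$.*

*Proof.* **Ultrametrics.** For an $n\times n$ matrix $A$, let $\gamma_2(A)$ be the least value of $\max_a|x_a|\cdot\max_b|y_b|$ over all factorizations $A_{ab}=\langle x_a,y_b\rangle$. This is a norm, and it is submultiplicative under entrywise products. On a block diagonal matrix it is the maximum over the blocks. By Cauchy–Schwarz, $\langle X,A\rangle\le n\|X\|\gamma_2(A)$, where $\|X\|$ is the operator norm.

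Let $\Delta$ be an ultrametric on $S$, and let $|\xi|\le1$ be any function. We claim that $\gamma_2(\xi\circ\Delta)\le C\log n$. Every subset with at least two points splits into two nonempty parts such that all distances between the parts equal its diameter. Starting from $S$ and repeatedly keeping the larger part, we reach a set $S_1$ with $n/3\le|S_1|\le2n/3$.

For $a\notin S_1$ and $b\in S_1$, the distance $\Delta(a,b)$ depends only on $a$. So each of the two off-diagonal blocks has $\gamma_2\le1$. Recursion on $S_1$ and its complement proves the claim.

Now let $\xi$ assign independent random signs to the distance values. For two ultrametrics we have $\mathbf 1\{\Delta=\tilde\Delta\}=\mathbb E[\xi(\Delta)\xi(\tilde\Delta)]$ entrywise, and hence
$$\gamma_2\big(\mathbf 1\{\Delta\ne\tilde\Delta\}\big)\le C\log^2n.\tag{8.4}$$

**Random groups.** For each $i$, choose a matching on $S$ whose pairs satisfy $a(e_i)=b(e_i)$. We can make it cover at least two thirds of the elements that have such a partner. Let $T_i$ be its adjacency matrix. The matrices $T_i$ have between $nm/3$ and $nm$ nonzero entries in total.

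Put $G=36d$. We may assume that $m\ge G\log n$. Give each $i$ an independent uniform label $h(i)\in\{1,\dots,G\}$. Let $m_h$ count the indices with label $h$, and put
$$X_h=\sum_i\big(\mathbf 1\{h(i)=h\}-1/G\big)T_i .$$
The summands are centered and have norm at most one, and their total variance is at most $m/G$. The matrix Bernstein inequality [19, Theorem 6.1.1] gives
$$\mathbb E\|X_h\|\le\sqrt{2(m/G)\log 2n}+\tfrac13\log2n .$$
Also $\mathbb E|m_h-m/G|\le\sqrt{m/G}$. We can therefore fix labels with
$$\sum_h\big(\|X_h\|+|m_h-m/G|\big)\le C\sqrt{mG\log n}.\tag{8.5}$$

**An absolute value that records the labels.** Adjoin to $F$ an indeterminate $\varepsilon$ and vectors $z_1,\dots,z_G$ of indeterminates. Put $y_i=(e_i-z_{h(i)})/\varepsilon$. Since the $e_i$ are generic, $\varepsilon$ and the coordinates of the $z_h$ and $y_i$ are algebraically independent over $F_0$.

Take the $\varepsilon$-adic absolute value on $F_0(z,y)(\varepsilon)$, and extend it to $F(z,\varepsilon)$. Then $e_i$ and $z_{h(i)}$ have the same image in the residue field. The images of $z_1,\dots,z_G$ are generic.

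For a nonzero polynomial $P$, let $\|P\|$ be the largest absolute value of a coefficient. Call $h$ *bad* for $P$ if $|P(z_h)|<\|P\|$. Dividing $P$ by a largest coefficient and passing to the residue field shows two things.

- If $P(e_i)=0$, then $h(i)$ is bad for $P$.
- If the coefficients of $P$ generate a field of transcendence degree at most $r$ over $F_0$, then at most $r$ labels are bad. This follows from (G), since passing to the residue field cannot raise the transcendence degree.

Normalize $\|Q_a\|=1$, and put $P_{ab}=P_aQ_b-P_bQ_a$. Define
$$\Delta(a,b)=\|P_{ab}\|,\qquad\Delta_h(a,b)=|a(z_h)-b(z_h)|,\qquad A_h=\mathbf 1\{\Delta_h\ne\Delta\}.$$
Each $\Delta_h$ is an ultrametric. So is $\Delta$, because $\Delta(a,b)$ is the Gauss absolute value of $a-b$.

Let $a\neq b$, and suppose that $h$ is bad for neither $Q_a$ nor $Q_b$. Then $A_h(a,b)=1$ exactly when $h$ is bad for $P_{ab}$. It follows that $\sum_hA_h(a,b)\le4d$ for every pair. It also follows that a pair matched by $T_i$ has $A_{h(i)}(a,b)=1$, unless $h(i)$ is bad for $Q_a$ or $Q_b$.

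For a given $a$, at most $dm/G+\sum_h|m_h-m/G|$ indices $i$ have a label that is bad for $Q_a$. Therefore
$$\sum_h\langle X_h,A_h\rangle\ge\frac{nm}3-\frac{2dnm}G-2n\sum_h\Big|m_h-\frac mG\Big|-\frac{4dnm}G=\frac{nm}6-2n\sum_h\Big|m_h-\frac mG\Big| .$$
By (8.4), the left side is at most $Cn\log^2n\sum_h\|X_h\|$. With (8.5) this gives $m\le C\log^2n\sqrt{md\log n}$, as required. ∎

## 9 Appendix: Proofs

### 9.1 Proof of Theorem 4.1

Let $F_0\subset\mathbb R$ be generated by the coordinates of $e_0$ and the coefficients of the rational functions in Definition 3.1. This field is countable, so $e_1,\dots,e_m$ are generic for almost every training set. Fix such a set.

By scaling, assume that $\Lambda=1$. Variations are then bounded, so it suffices to treat each class separately and take the smallest exponent. For a 1-Lipschitz $u$ with $N$ pieces, put
$$H(t,e)=\mathbb P_e(u(Z)\le t)-\mathbb P_{e_0}(u(Z)\le t),$$
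$$D(u)=\max_{e\in E}\|H(\cdot,e)\|_{L^1},\qquad V(u)=\max_i\|H(\cdot,e_i)\|_{L^1}.$$
We have $D\le D_0$ for a constant $D_0>0$. It is enough to prove that $D\le2D_0V^{1/\nu}$ for some integer $\nu\ge1$. Suppose not. Then there are functions $u_\nu$ with
$$\eta_\nu:=D(u_\nu)/(2D_0)\in(0,\tfrac12],\qquad V(u_\nu)<\eta_\nu^{\,\nu}.$$
We usually omit the index $\nu$.

**Step 1. Choosing a level.** Normalize $u(0)=0$, so that $|H(t,e)|\le\min(1,C/t^2)$. Let $e^*$ attain $D(u)$. For a large constant $C_1$, remove from the line the set $|t|>C_1/\eta$ and the neighborhoods of radius $\zeta=\eta/C_1$ of the exceptional values. This removes at most half of $\|H(\cdot,e^*)\|_{L^1}$.

Some remaining $t$ therefore has $|H(t,e^*)|\ge\eta^2/C$. After adding a constant to $u$, we may assume that $(-\zeta,\zeta)$ contains no exceptional value and that
$$|H(0,e^*)|\ge\eta^2/C.\tag{9.1}$$

**Step 2. Discarding negligible quantities.** Fix a nonprincipal ultrafilter on the indices $\nu$. Statements about sequences are required to hold on a set in the ultrafilter. A complex sequence $x$ is *moderate* if $|x|\le\eta^{-r}$ for some $r$, and *negligible* if $|x|\le\eta^r$ for every $r$. Thus $1/\zeta$ is moderate and $V(u)$ is negligible.

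Moderate sequences modulo negligible ones form a field $\mathbb K\supset\mathbb C$. Define a ring $\mathcal A$ in the same way from sequences of holomorphic functions on $\Omega$, imposing the conditions on the supremum over each compact set.

By Cauchy's estimates, the derivatives $\partial$ act on $\mathcal A$. Since $\Omega$ is convex, an element killed by all of them lies in $\mathbb K$. Evaluation at $e_i$ is a homomorphism $\mathcal A\to\mathbb K$ that fixes $\mathbb K$.

The ring $\mathcal A$ has no zero divisors. To see this, recall that a sequence of nonpositive subharmonic functions on a connected open set $\Omega'$ either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{loc}$ [10, Theorem 4.1.9]. Let $X\subset\Omega'$ be compact with nonempty interior. Normalizing the supremum on $X$ to $-1$ shows that all such functions $\chi$ satisfy $\int_X\chi\ge C\sup_X\chi$.

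Given nonzero $x,y\in\mathcal A$, choose $X\subset\Omega'\Subset\Omega$ such that neither is negligible on $X$. Multiply them by a power of $\eta$ so that $|x|,|y|\le1$ on $\Omega'$. Applying the inequality to $\log|x|$ and $\log|y|$ gives $\sup_X|xy|\ge\eta^r$ for some $r$. So $xy\ne0$.

**Step 3. Expansion into words.** The function $H$ is a linear combination, with constant coefficients, of the functions $p_\varnothing$ of $2J$ Gaussian components. Half of these components are frozen at $e_0$. The flags have only finitely many possible combinatorial arrangements, so we may assume that the arrangement does not depend on $\nu$.

Call a flag *visible* if $|c|^2\le r\log(1/\eta)$ for some $r$. Initial segments of visible flags are visible. For a visible flag, $B$, $c$ and $v$ are moderate, the $\alpha_i$ and $\beta_i$ lie in $\mathcal A$, and each $g(\beta_i)$ is a unit of $\mathcal A$.

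By (8.3), the Taylor series at $t=0$ of $p_\varnothing$, and of $p_\sigma$ for visible $\sigma$, lie in $\mathcal A[[t]]$. By the same estimates, invisible flags contribute zero to the identities (8.1) and (8.2) for these series.

Among the elements $\lambda=\alpha t+\beta\in\mathcal A[t]$ that occur in visible flags and have $\alpha\ne0$, choose one representative up to sign. Call these representatives *letters*, and put
$$\omega_\lambda=\alpha g(\lambda)=\alpha\, g(\beta)\exp(-\alpha^2t^2/2-\alpha\beta t).$$
Since $\mathcal A$ has no zero divisors, distinct letters have distinct pairs $(\alpha^2,\alpha\beta)$. So Lemma 8.2 applies over the fraction field of $\mathcal A$.

Put $W_\varnothing=H$. For a nonempty word $w=w_1\cdots w_j$, let $W_w$ be the sum of $p_\sigma$ over all components and all visible flags of length $j$ with $\lambda_i=\pm w_i$ for every $i$. Each term is weighted by the coefficient of its component and by the product of the $j$ signs.

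Terms with a zero slope contribute nothing to (8.1). In (8.2), the slope $\alpha_1$ is nonzero in $\mathcal A$ because $v_1\ge1$, and terms with $\alpha_2=0$ vanish. The remaining coefficients in both formulas are odd in each $\lambda_i$ that they involve. Hence
$$W_w'=\sum_\lambda\omega_\lambda W_{w\lambda},\tag{9.2}$$
$$\partial W_\varnothing=\sum_\lambda g(\lambda)(\partial\lambda)W_\lambda-\sum_{\lambda,\tilde\lambda}g(\lambda)g(\tilde\lambda)\frac{\alpha\,\partial\tilde\alpha-\tilde\alpha\,\partial\alpha}{\alpha^2+\tilde\alpha^2}\,W_{\lambda\tilde\lambda}.\tag{9.3}$$

By (9.1), $W_\varnothing\ne0$. Let $j\le k$ be the largest length of a word with $W_w\ne0$. By (9.2), $W_w\in\mathcal J_{j-|w|}$, where modules with negative index are zero. For $|w|=j$, the series $W_w$ is a constant $z_w\in\mathcal A$. Integrating (9.2) gives
$$W_\varnothing=\sum_{|w|\le j}W_w|_{t=0}\;I_w.\tag{9.4}$$

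**Step 4. The coefficients $z_w$ do not depend on the domain.** Put
$$Y_w=\partial W_w-\sum_\lambda g(\lambda)(\partial\lambda)W_{w\lambda}.$$
Using (9.2) and the identity $\partial\omega_\lambda=(g(\lambda)\partial\lambda)'$, we obtain
$$Y_w'=\sum_\lambda\omega_\lambda Y_{w\lambda}+\sum_{\lambda,\tilde\lambda}\big(\omega_\lambda g(\tilde\lambda)\partial\tilde\lambda-\omega_{\tilde\lambda}g(\lambda)\partial\lambda\big)W_{w\lambda\tilde\lambda}.$$
The last sum lies in $\mathcal J_{j-|w|-2}$, and $Y_w=\partial z_w$ when $|w|=j$. Downward induction on $|w|$, using Lemma 8.2(1), gives
$$Y_w-\sum_{|\tilde w|=j-|w|}(\partial z_{w\tilde w})\,I_{\tilde w}\in\mathcal J_{j-|w|-1}.$$
On the other hand, (9.3) shows that $Y_\varnothing\in\mathcal J_{j-2}$. Thus $\sum_{|w|=j}(\partial z_w)I_w\in\mathcal J_{j-1}$. By Lemma 8.2(2), every $\partial z_w$ is zero. Hence $z_w\in\mathbb K$.

**Step 5. Evaluation at the training domains.** Taylor's theorem and the equivalence of norms on polynomials of degree $r$ give, for $0<\tau\le\zeta/2$,
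$$|\partial_t^rH(0,e_i)|\le C_r\big(\tau^{-r-1}V(u)+\tau\,\zeta^{-r-1}\big).$$
Here we used (8.3) for the remainder. Taking $\tau$ to be an arbitrarily high fixed power of $\eta$ shows that the left side is negligible. So $W_\varnothing$ evaluates to zero in $\mathbb K[[t]]$ at every $e_i$. By Step 4, this rules out $j=0$.

Let $S$ be the nonempty set of words of length $j$ with $z_w\ne0$. Then $|S|\le2JN^{4k}$. For $w\in S$, let $R_w=(\alpha_l^2,\alpha_l\beta_l)_{l\le j}$ list the data of its letters. Distinct words have distinct $R_w$.

Choose a visible flag that realizes $w$. For each $l\le j$, using only the first $l$ rows of $B$, $c$ and $v$,
$$\lambda_1^2+\dots+\lambda_l^2=(c+tv-B\mu)^\top(B\Sigma B^\top)^{-1}(c+tv-B\mu).$$
So the entries of $R_w$ are rational functions of $e$ over the subfield $F_0(B,c,v)$ of $\mathbb K$. This field has at most $d=k^2+2k$ generators over $F_0$. The denominators do not vanish at the $e_i$, because the Gram determinants are bounded away from zero on $E$.

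By (G), the product $\prod_l\alpha_l^2$ vanishes at no more than $d$ of the $e_i$. At any other $e_i$, the series $I_w$ evaluates to a nonzero multiple of an iterated integral of length $j$, whose exponents are given by $R_w(e_i)$. Its coefficient $z_w$ in (9.4) stays nonzero, by Step 4.

The whole sum (9.4) evaluates to zero. By Lemma 8.2 over $\mathbb K$, there must be another word $\tilde w\in S$ with $R_{\tilde w}(e_i)=R_w(e_i)$. This holds for at least $m-d\ge m/2$ indices $i$.

Finally, apply to the vectors $R_w$ one integer linear functional that keeps them distinct. The resulting rational functions satisfy the hypotheses of Lemma 8.3. Therefore
$$m\le Cd\log^5(2JN^{4k})\le C'k^7\log^5(2JN)$$
with $C'$ absolute. This is a contradiction when $C_0$ is large enough. ∎

### 9.2 Proof of Corollary 4.2

Since $\psi$ is 1-Lipschitz, the expected losses on class $y$ in any two domains differ by at most $\mathcal V(\phi_y,\mathcal E_{all})$. Average over $y$ and apply Theorem 4.1. ∎

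### 9.3 Proof of Theorem 4.3

Put $U(x)=\big(g(x-e_i)-g(x-e_0)\big)_{1\le i\le m}$. Its coordinates are linearly independent and have integral zero. So no nonzero linear functional is nonnegative on the range of $U$, which means that the range positively spans $\mathbb R^m$. By Steinitz's theorem, at most $2m$ of its values already do so.

Positive spanning is stable under small perturbations. Hence for any $r\ge1$ there are distinct points $x_{al}$, with $a\le2m$ and $l\le r$, such that for each $l$ the vectors $U(x_{al})$ positively span $\mathbb R^m$.

*Part 1.* Let $r=\lfloor(N-1)/(4m)\rfloor$. For positive weights $w_{al}$ and small $\theta>0$, consider the sum of disjoint tents
$$b(x)=\sum_{a,l}l\,\Big(1-\frac{|x-x_{al}|}{\theta w_{al}}\Big)_+ .$$
For $1\le p\le r$,
$$\theta^{-1}\int b^pU=\sum_{a,l}l^p\,w_{al}\int_{-1}^1(1-|x|)^p\,U(x_{al}+\theta w_{al}x)\,dx .$$
The right side is smooth in $(\theta,w)$. At $\theta=0$ it is a linear map of $w$ with a strictly positive vector in its kernel. This map is onto $\mathbb R^{mr}$, because the matrix $(l^p)_{l,p\le r}$ is invertible.

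The implicit function theorem gives $\theta>0$ and positive weights for which all these integrals vanish. So the first $r$ moments of $b(X_2^e)$ agree in all training domains.

The feature $\phi_\eta(x)=(x_1+\eta b(x_2))/2$ has $4mr+1\le N$ pieces and is 1-Lipschitz for small $\eta$. Conditionally on $X_2$ it is Gaussian. Expanding its distribution function to order $r$ in $\eta$ gives $\mathcal V(\phi_\eta,\mathcal E_{avail})=O(\eta^{r+1})$.

The function $e\mapsto\mathbb E\,b(X_2^e)$ is analytic and positive on $\mathbb R$, and it tends to zero at infinity. So it is not constant on $[0,1]$, and $\mathcal V(\phi_\eta,\mathcal E_{all})\ge c\eta$. Hence $s(x)\ge c'x^{1/(r+1)}\ge c'x^{4m/N}$ for small $x$.

*Part 2.* Repeat the construction with $r=1$ and with indicators of intervals in place of tents. This gives a bounded union $A$ of at most $2m$ intervals such that $\mathbb P(X^e_2\in A)$ is constant on $\mathcal E_{avail}$ but not on $E$.

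Let $b_\nu\to\mathbf 1_A$ be trapezoidal approximations with values in $[0,1]$ and at most $4m+2$ pieces. Put $\phi_\nu(x)=x_1+\eta b_\nu(x_2)$. The statistic $x_1$ is sufficient for the label, so it has the largest informativeness in total variation. For a small fixed $\eta>0$, every $\phi_\nu$ therefore has informativeness above $\delta$.

In total variation, $\mathcal V(\phi_\nu,\mathcal E_{avail})\to0$, while $\mathcal V(\phi_\nu,\mathcal E_{all})$ has a positive limit. Rescaling $\phi_\nu$ to be 1-Lipschitz changes none of these quantities. This contradicts $s(0+)=0$. ∎

### 9.4 Proof of Theorem 5.1

Let $\epsilon_n$ be the largest $W_1$ distance between the empirical and true laws of a feature in $\Phi_{N,\Lambda}$, over all classes and training domains.

In the latent space, the sublevel sets of these features are Boolean combinations of $O(N^2)$ halfspaces, so they form a VC class. The expected uniform error of the empirical distribution functions is therefore $O(n^{-1/2})$. After subtracting its value at $z=0$, each feature is bounded by $\Lambda|z|$. Integrating over $|t|\le C\sqrt{\log n}$ and using Gaussian tails elsewhere gives $\mathbb E\epsilon_n=O(\sqrt{\log n/n})$.

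Empirical losses are within $\epsilon_n$ of their true values, and empirical variations are within $2\epsilon_n$. Comparing $\hat f$ with $f^*$ gives
$$\mathcal L(\mathcal E_{avail},\hat f)+n^{1/4}\mathcal V_{\hat f}\le\mathcal L(\mathcal E_{all},f^*)+6n^{1/4}\epsilon_n+1/n .$$
Since the loss lies in $[0,1]$, we have $\mathcal V_{\hat f}\le2n^{-1/4}+6\epsilon_n$. Now bound $\mathrm{err}(\hat f)$ by Corollary 4.2, take expectations, and apply Jensen's inequality. ∎
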